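# Optimal Worst-Case Label Bounds for Selective Sampling in Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cesa-Bianchi, Gentile and Zaniboni showed that a randomized Perceptron can skip labels and still satisfy, in expectation, the Perceptron mistake bound on every sequence of examples. They asked for a bound on the number of queried labels in terms of the problem parameters. In this paper we determine the optimal such bound up to a constant factor. We give an algorithm that, on every sequence of $n$ examples in the unit ball of $\mathbb R^d$, $d\ge2$, makes at most $L_n(u)+\|u\|^2$ expected mistakes for all $u$ simultaneously, where $L_n(u)$ is the cumulative hinge loss. It queries $O(n^{d/(d+4)})$ labels in expectation, with no assumption of separability or randomness. Conversely, every algorithm with this mistake bound needs $\Omega(n^{d/(d+4)})$ labels on some sequence that is separable with constant margin. More generally, the mistake bound $L_n(u)+A\|u\|^2$ costs order $(n/A)^{d/(d+4)}$ labels. All constants are independent of the dimension.

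**Keywords:** selective sampling, on-line learning, label complexity, mistake bounds, linear-threshold classifiers

## 1. Introduction

In selective sampling, a learner classifies a stream of instances and sees the label of an instance only if it asks for it. Mistakes are counted on all trials, whether or not the label is requested. Since labels are often the expensive part of the data, one would like to know how many are needed to keep the guarantees of a fully supervised learner.

Cesa-Bianchi, Gentile and Zaniboni (2006), henceforth CGZ, studied this question on individual sequences. Their Perceptron queries with probability $b/(b+|\widehat p_t|)$, where $\widehat p_t$ is the current margin, and their main theorem recovers the Perceptron mistake bound in expectation. For the number of labels, the theorem gives only the identity $\sum_t\mathbb E[b/(b+|\widehat p_t|)]$. Replacing it by a bound in terms of the problem parameters is the first open problem in their paper.

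Later label bounds rely on assumptions about the data. Cesa-Bianchi et al. (2009), Dekel et al. (2012) and Sekhari et al. (2023) allow arbitrary instances but draw the labels from a well-specified stochastic model. Hanneke and Yang (2021) treat i.i.d. instances with realizable labels. Raj and Bach (2022) analyze a margin-based rule on i.i.d. data, with a label count of the same implicit form as in CGZ. Closest in spirit to our work, Castro et al. (2023) retain the worst-case regret of exponential weights over finitely many experts, and bound the labels when one expert is better than the others in conditional expectation. Label efficient prediction (Helmbold and Panizza, 1997; Cesa-Bianchi et al., 2005) needs no stochastic assumption, but with $m$ labels its bounds grow at least as $n/m$. To our knowledge, no algorithm was known to combine a Perceptron-type mistake bound with $o(n)$ labels on all sequences, even in the plane.

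We present such an algorithm. For each $b$, its mistake bound is within a factor $1+\varepsilon$ of the CGZ bound evaluated at the cumulative hinge loss, and randomizing the predictions halves it. It queries $O(n^{d/(d+4)})$ labels on every sequence, however noisy. We also prove that this rate is optimal, and that a large margin does not improve it.

The algorithm runs exponential weights on the importance-weighted hinge loss, at a temperature that grows with the regularized loss of the best classifier. When this loss is large, the temperature is high and a low sampling rate suffices. When it is small, a high sampling rate is needed only on examples well separated from most earlier queried examples, and a volume argument shows that these are few.

Several ingredients are borrowed. Importance weighting is standard in label efficient and active learning (Cesa-Bianchi et al., 2005; Beygelzimer et al., 2009). Choosing the smallest query probability that preserves a potential inequality is the design principle of Castro et al. (2023). Exponential weights with a Gaussian prior appear in Vovk (2001), and loss-dependent rates in Auer et al. (2002). The gain from randomized predictions against a surrogate loss is well known (see van der Hoeven, 2020). Our counting argument combines the bucketing device of Russo and Van Roy (2013) with a cap-volume estimate of the kind used in polytope approximation (Dudley, 1974).

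The rest of this section fixes the notation. Section 2 presents and analyzes the algorithm, Section 3 proves the lower bounds, and Section 4 lists open problems.

### Notation and basic definitions

Fix an arbitrary sequence $(x_1,y_1),(x_2,y_2),\ldots\in\mathbb R^d\times\{-1,+1\}$, with $d\ge2$. In trial $t$ the algorithm sees $x_t$, predicts $\widehat y_t$, and decides whether to query $y_t$. We write $M_t$ and $Z_t$ for the indicators of a mistake and of a query. Expectations refer to the algorithm's randomization. Let
$$\ell(s)=(1-s)_+,\qquad L_n(u)=\sum_{t=1}^n\ell(y_tu^\top x_t),\qquad \overline L_n(u)=\mathbb E\sum_{t=1}^nM_tZ_t\,\ell(y_tu^\top x_t).$$

We assume $\|x_t\|\le1$ throughout. For a known norm bound $X$ and a margin threshold $\gamma$, replace $x_t,u,b$ by $x_t/X,\ Xu/\gamma,\ b/X^2$. Our bounds hold for all $u$, so they then hold for all $\gamma$ as well. Define
$$B_b(u)=\Big(1+\frac1{2b}\Big)L_n(u)+\frac{(2b+1)^2}{8b}\|u\|^2 .$$
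Theorem 1 of CGZ bounds the expected number of mistakes by this expression, with $\overline L_n\le L_n$ in place of $L_n$.

We use two facts about log-concave distributions.

**(F1)** If $u$ has density proportional to $\exp(-\|u\|^2/(2\sigma^2)-h(u))$ with $h$ convex, then $\operatorname{Var}(v^\top u)\le\sigma^2\|v\|^2$ for all $v$ (Brascamp and Lieb, 1976).

**(F2)** If $W$ is an affine real function of a vector with log-concave density, then $s\mapsto\mathbb P(W\ge s)$ is log-concave and $\mathbb P(W\ge\mathbb EW)\ge1/e$ (see Lovász and Vempala, 2007, Section 5).

## 2. A Selective Sampling Algorithm and Its Analysis

We first analyze a linear-threshold algorithm with the same parameter $b$ as the CGZ Perceptron. We then derive from it the optimal trade-off between mistakes and labels.

### 2.1 Selective Sampling with Exponential Weights

Given $b>0$ and $\varepsilon\in(0,1]$, set
$$\delta=\frac1{4b+2},\qquad \tau=1-2\delta,\qquad\lambda=\frac1{8\delta},\qquad\theta=\Big(\frac{\varepsilon}{25}\Big)^2 .$$
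Then $0<\delta<1/2$, $\lambda>1/4$, and $B_b(u)=(L_n(u)+\lambda\|u\|^2)/\tau$.

The algorithm, shown in Figure 1, maintains a convex function $F_t$ on $\mathbb R^d$. This function determines
$$V_t=1+\min_uF_t(u),\qquad T_t=\frac{\theta V_t}{d\ln(eV_t)},\qquad \mu_t(du)\propto e^{-F_t(u)/T_t}du,\qquad w_t=\int u\,\mu_t(du),$$
where $\mu_t$ is a probability measure. In trial $t$, with margin $\widehat p_t=w_{t-1}^\top x_t$, define for each label $y$ and weight $a>0$
$$\psi_t(y)=\min\{2\tau,(\tau-y\widehat p_t)_+\},\qquad g_t(y,a)=-\frac{T_{t-1}}a\ln\int e^{-a\,\ell(yu^\top x_t)/T_{t-1}}\mu_{t-1}(du).$$
Note that $\psi_t(+1)+\psi_t(-1)=2\tau$ and $g_t\ge0$. Here $\psi_t(y)$ is what the analysis charges the algorithm if the label is $y$, and $g_t(y,a)$ is the expected progress made by querying with probability $1/a$.

We call $a$ *admissible* if $g_t(y,a)\ge\psi_t(y)$ for both labels $y$. Lemma 1 below shows that $a=1$ is always admissible.

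> **Parameters:** $b>0$, $\varepsilon\in(0,1]$.
>
> **Initialization:** $F_0(u)=\lambda\|u\|^2$.
>
> **For** each trial $t=1,2,\dots$
>
> 1. receive $x_t$ and compute $\widehat p_t=w_{t-1}^\top x_t$;
> 2. predict the sign of $\widehat p_t$ (*threshold version*), or predict $+1$ with probability $\psi_t(-1)/(2\tau)$ and $-1$ otherwise (*randomized version*);
> 3. let $a_t$ be the largest admissible weight in $\{1,\dots,t\}$;
> 4. using a fresh coin, set $Z_t=1$ with probability $1/a_t$, and $Z_t=0$ otherwise;
> 5. if $Z_t=1$, query $y_t$ and set $F_t(u)=F_{t-1}(u)+a_t\,\ell(y_tu^\top x_t)$; otherwise set $F_t=F_{t-1}$.

*Figure 1: Selective sampling with exponential weights.*

**Theorem 1** *There is a constant $C(b,\varepsilon)$, independent of $d$, with the following property. On every sequence of examples, for all $n\ge1$ and all $u\in\mathbb R^d$, the threshold version of the algorithm in Figure 1 satisfies*
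$$\mathbb E\sum_{t=1}^nM_t\le(1+\varepsilon)B_b(u)\qquad\text{and}\qquad\mathbb E\sum_{t=1}^nZ_t\le C(b,\varepsilon)\,n^{d/(d+4)} .$$
*The randomized version has the same label bound and makes at most $\frac{1+\varepsilon}2B_b(u)$ expected mistakes.*

The algorithm does not need to know $n$, the margin or the loss. The label bound is $o(n)$ whenever $d=o(\ln n)$. Since $w_t$ changes only after a query, the same bound applies to the number of updates, another quantity that CGZ asked about.

The mistake bound involves $L_n$ rather than the algorithm-dependent quantity $\overline L_n$. This cannot be avoided: by Theorem 4, a guarantee in terms of $\overline L_n$ forces $\Omega(n)$ queries even on a constant sequence.

The analysis uses the potential $\Phi_t=\Phi(F_t,T_t)$, where
$$\Phi(F,T)=-T\ln\left[\Big(\frac{\lambda}{\pi T}\Big)^{d/2}\int e^{-F(u)/T}du\right],$$
so that $\Phi_0=0$. We need three lemmas. The first contains everything required for the mistake bound.

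**Lemma 1** *In every trial the weight $1$ is admissible, and*
$$\Phi_t-\Phi_{t-1}\ge Z_t\,a_t\,g_t(y_t,a_t)\ge0. \tag{1}$$
*Moreover, for all $t\ge0$,*
$$\Phi_t\le\min_uF_t(u)+\frac\varepsilon5V_t. \tag{2}$$

**Proof.** Write $T=T_{t-1}$. The second derivative of $s\mapsto\ln\int e^{s\,yu^\top x_t}\mu_{t-1}(du)$ is the variance of $u^\top x_t$ under an exponential tilt of $\mu_{t-1}$. By (F1), it is at most $T/(2\lambda)$. Hence this function is at most $sy\widehat p_t+s^2T/(4\lambda)$. Taking $s=1/T$ and using $\ell(z)\ge1-z$, we obtain
$$g_t(y,1)\ge1-y\widehat p_t-\frac1{4\lambda}=\tau-y\widehat p_t .$$
Since also $g_t\ge0$, the weight $1$ is admissible.

For any $T>0$, differentiation gives
$$\frac{\partial}{\partial T}\Phi(F_t,T)=\frac d2\ln\frac{\pi eT}{\lambda}-H,$$
where $H$ is the differential entropy of the density proportional to $e^{-F_t/T}$. By (F1), this density has covariance at most $\frac T{2\lambda}I$. Gaussians maximize entropy for a given covariance, so the derivative is nonnegative. The function $v/\ln(ev)$ is nondecreasing on $[1,\infty)$, so $T_t\ge T_{t-1}$. Therefore
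$$\Phi_t\ge\Phi(F_t,T_{t-1})=\Phi_{t-1}+Z_ta_tg_t(y_t,a_t),$$
which is (1).

For (2), let $u^*$ minimize $F_t$ and put $r=\sqrt{\theta/\lambda}\le2\sqrt\theta$. If $\|v\|\le r$ and $\|z\|\le1$, then
$$\ell\big(z^\top((1+r)u^*+v)\big)\le(1+r)\,\ell(z^\top u^*).$$
Thus the average of $F_t$ over the cube $(1+r)u^*+[-r/\sqrt d,r/\sqrt d]^d$ is at most $(1+r)^2F_t(u^*)+\lambda r^2$. The cube has volume at least $(\pi r^2/d)^{d/2}$. Restricting the integral to the cube and applying Jensen's inequality,
$$\Phi_t\le(1+r)^2F_t(u^*)+\theta+\frac{dT_t}2\ln\frac{dT_t}\theta .$$
The last term is at most $\theta V_t/2$. The right-hand side is therefore at most $F_t(u^*)+(4\sqrt\theta+4.5\,\theta)V_t\le F_t(u^*)+5\sqrt\theta\,V_t$, which is (2). ∎

The second lemma describes the trials in which the algorithm could not afford a lower query probability.

**Lemma 2** *There are constants $c_1\in(0,1)$ and $c_2\ge1$, depending only on $b$, such that the following hold whenever $a_t<t$.*

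*(a) If $Z_t=1$, then $\Phi_t-\Phi_{t-1}\ge c_1T_{t-1}\exp(-4a_t/T_{t-1})$.*

*(b) There is $u_t\in\mathbb R^d$ with $y_tu_t^\top x_t\le1-2\delta$ and $F_{t-1}(u_t)\le c_2\max\{a_t,V_{t-1}\}$.*

**Proof.** We drop the index $t-1$ from $F,V,T,\mu$. Within this proof, expectations are over $u\sim\mu$. Put
$$S=23\ln\frac{23}\delta,\qquad\nu=\frac{8\delta^2}{S^2}<\frac1e,\qquad D_y=\{u:yu^\top x_t\le1-2\delta\}.$$
We first prove that
$$a_t>\frac{\nu T}2\qquad\text{and}\qquad\mu(D_y)>\nu e^{-4a_t/T}\quad\text{for both labels }y. \tag{3}$$

The weight $a_t+1$ is not admissible, so $g:=g_t(y',a_t+1)<\psi_t(y')$ for some label $y'$. Let $\eta=(a_t+1)/T$, $W=1-y'u^\top x_t$ and $m=\mathbb EW=1-y'\widehat p_t$. Since $g\ge0$, we have $m>2\delta$ and
$$g=-\frac1\eta\ln\mathbb Ee^{-\eta W_+}<\min\{2-4\delta,\ m-2\delta\}. \tag{4}$$

We claim that $\mathbb E\min\{W_+,S\}\ge\min\{3,m-\delta\}$. Suppose the left side is below $3$. As $S\ge23$, Markov's inequality gives $\mathbb P(W\ge23)<3/23<e^{-2}$, while $\mathbb P(W\ge0)\ge1/e$ by (F2). Log-concavity of the tail then gives $\mathbb P(W\ge s)\le e^{-s/23}$ for $s\ge23$. Hence $\mathbb E(W-S)_+\le23e^{-S/23}=\delta$, and the claim follows.

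Hoeffding's lemma, applied to $\min\{W_+,S\}\in[0,S]$, now yields $g\ge\min\{3,m-\delta\}-\eta S^2/8$. Comparing with (4), we get $\eta>8\delta/S^2\ge\nu$.

Next, $D_{y'}=\{W\ge2\delta\}$ has measure at least $1/e$ by (F2). For $D_{-y'}=\{W\le2-2\delta\}$, inequality (4) gives
$$e^{-\eta(2-4\delta)}<\mathbb Ee^{-\eta W_+}\le\mu(D_{-y'})+e^{-\eta(2-2\delta)} .$$
Hence $\mu(D_{-y'})>2\delta\eta\,e^{-2\eta}>\nu e^{-2\eta}$. Since $\eta\le2a_t/T$, this proves (3).

(a) On $D_{y_t}$ we have $a_t\ell(y_tu^\top x_t)/T\ge\delta\nu$, by (3). Therefore
$$a_tg_t(y_t,a_t)\ge-T\ln\big(1-\mu(D_{y_t})(1-e^{-\delta\nu})\big)\ge\frac{\delta\nu}2\,T\mu(D_{y_t}).$$
By (1) and (3), we may take $c_1=\delta\nu^2/2$.

(b) Let $u^*$ minimize $F$ and set $G=F-F(u^*)$. Convexity gives $G(u^*+2v)\ge2G(u^*+v)$, so a change of variables shows that $\mathbb Ee^{G/(2T)}\le2^d$. For $s=8a_t+2dT\ln(2/\nu)$, Markov's inequality and (3) give
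$$\mu(G>s)\le2^de^{-s/(2T)}=\nu^de^{-4a_t/T}<\mu(D_{y_t}).$$
Thus some $u_t\in D_{y_t}$ has $G(u_t)\le s$. Since $F(u^*)\le V$ and $dT\le V$, we may take $c_2=9+2\ln(2/\nu)$. ∎

The third lemma is geometric. Call a sequence $z_1,\dots,z_N$ in the unit ball a *$U$-chain* if for each $j$ there is $u_j$ with
$$\|u_j\|\le U,\qquad u_j^\top z_j\le1-2\delta,\qquad u_j^\top z_i\ge1-\delta\quad\text{for all }i<j .$$

**Lemma 3** *For $U\ge1$, every $U$-chain in $\mathbb R^d$ has length at most $(648\,U/\delta^2)^{d/2}$.*

**Proof.** Discard $z_N$. Each remaining point has inner product at least $1/2$ with $u_N$, hence norm at least $1/(2U)$.

A maximal $1$-separated set of unit vectors has at most $3^d$ elements. For each remaining $z$, choose an element $f$ of this set with $f^\top z\ge\|z\|/2$. Put $\zeta=1+\delta/2$, and assign $z$ to the class $(f,l)$, where the integer $l\ge0$ satisfies $\zeta^{-l-1}<f^\top z\le\zeta^{-l}$.

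Fix a nonempty class, so that $\zeta^l\le4U$, and put $h=\delta\zeta^l/(2U)\le2\delta<1$. The rescaled points $z'=z/(f^\top z)$ lie in the hyperplane $f+f^\perp$, within distance $\sqrt3$ of $f$. For $i<j$ in the class,
$$u_j^\top(z_i'-z_j')\ge(1-\delta)\zeta^l-(1-2\delta)\zeta^{l+1}\ge\delta\zeta^l/2 .$$
Projecting $-u_j$ onto $f^\perp$ and normalizing gives a unit vector $v_j\in f^\perp$ with $v_j^\top(z_j'-z_i')\ge h$ for all earlier $i$ in the class. For the first member of the class, take any unit $v_j\in f^\perp$.

The cap
$$\{z_j'+p:\ p\in f^\perp,\ \|p\|\le1,\ v_j^\top p>1-h\}$$
misses the unit balls around all earlier $z_i'$ in the class. The caps are therefore disjoint, and they lie in a $(d-1)$-dimensional ball of radius $3$.

Let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$. Each cap contains a cone of height $h$ and base radius $\sqrt h$, whose volume is $\omega_{d-2}h^{d/2}/(d-1)$. Since $\omega_{d-1}\le2\omega_{d-2}$, the class has at most $2(d-1)3^{d-1}h^{-d/2}$ members.

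We sum over the classes, use $\sum_{l\ge0}\zeta^{-ld/2}\le3/\delta$, and restore $z_N$. This gives
$$N\le2d\,9^d\,\delta^{-1}(2U/\delta)^{d/2}\le(648\,U/\delta^2)^{d/2},$$
where the last step uses $2d\le2^d$ and $\delta^{-1}\le\delta^{-d/2}$. ∎

**Proof of Theorem 1.** *Mistakes.* Fix $u$ and let $P=L_n(u)+\lambda\|u\|^2=\tau B_b(u)$. The first trial alone shows that $P\ge(1-\|u\|)_++\|u\|^2/4\ge1/4$.

The quantities $a_t$, $g_t$ and $\psi_t$ are determined by $Z_1,\dots,Z_{t-1}$, and $Z_ta_t$ has conditional mean $1$. Hence $\mathbb E\min F_n\le\mathbb EF_n(u)=P$. By admissibility, (1) and (2),
$$\mathbb E\sum_{t=1}^n\psi_t(y_t)\le\mathbb E\,\Phi_n\le P+\frac\varepsilon5(P+1)\le(1+\varepsilon)P. \tag{5}$$
In the threshold version a mistake implies $y_t\widehat p_t\le0$, so $M_t\le\psi_t(y_t)/\tau$. In the randomized version the conditional probability of a mistake is $\psi_t(y_t)/(2\tau)$. Both mistake bounds follow.

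*Labels.* Let $K=n^{4/(d+4)}$, so that $n/K=K^{d/4}=n^{d/(d+4)}\ge n^{1/3}$. If $K\le e$, the trivial bound $n$ suffices. Otherwise we have $n\ge5$,
$$d\le4\ln n,\qquad d\ln(eK)\le8\ln n,\qquad V_t\le1+F_t(0)\le n^2\quad(t\le n). \tag{6}$$
Set $c_3=128c_2/\theta$ and $c_4=8\cdot648^2c_3/\delta^4$. We assign each trial to the first of the following four types that applies.

*Type 1: $a_t=t$.* These trials contribute at most $1+\ln n$ expected queries.

*Type 2: $a_t\ge K/c_4$.* These contribute at most $c_4n/K$ expected queries.

*Type 3: $a_t\le T_{t-1}(\ln n)/16$.* By (2), $1+\Phi_t\le2V_t$ for all $t$. Together with (6), this gives $T_{t-1}\ge\theta(1+\Phi_{t-1})/(24\ln^2n)$. By Lemma 2(a), each query of this type multiplies $1+\Phi$ by at least $1+\rho$, where
$$\rho=\frac{c_1\theta}{24\,n^{1/4}\ln^2n}\le1 .$$
The sequence $1+\Phi_t$ is nondecreasing and stays in $[1,2n^2]$. The number of these queries is thus at most
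$$\frac{\ln(2n^2)}{\ln(1+\rho)}\le\frac{144}{c_1\theta}\,n^{1/4}\ln^3n .$$

*Type 4: all other trials.* By (6) and the monotonicity of $v/\ln(ev)$,
$$a_t>\frac{T_{t-1}\ln n}{16}\ge\frac{\theta}{128}\min\{V_{t-1},K\}.$$
Since $a_t<K/c_4\le\theta K/128$, it follows that $V_{t-1}<128a_t/\theta$. The vector $u_t$ of Lemma 2(b) then satisfies $F_{t-1}(u_t)\le c_3a_t$.

Fix $k\in\{1,2,4,\dots\}$ with $k<K/c_4$, and let $I_k$ be the set of queried trials of type 4 with $k\le a_t<2k$. For $t\in I_k$ we have $F_{t-1}(u_t)<2c_3k$, which has two consequences. First, $\|u_t\|\le U:=\sqrt{8c_3k}$. Second, fewer than $2c_3/\delta$ earlier trials $s\in I_k$ have $y_su_t^\top x_s<1-\delta$, because each of them contributes more than $k\delta$ to $F_{t-1}(u_t)$.

Take $J=\lceil2c_3/\delta\rceil$ initially empty lists and go through $I_k$ in order. At trial $t$, some list contains none of the earlier trials just described, and we append $t$ to that list. The vectors $y_tx_t$ in each list then form a $U$-chain. By Lemma 3,
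$$|I_k|\le J\,(648U/\delta^2)^{d/2}=J\,(c_4k)^{d/4}.$$
These bounds form a geometric sequence with ratio at least $\sqrt2$ and largest term at most $K^{d/4}$. Hence there are at most $4JK^{d/4}$ queries of type 4.

Each of the four contributions is at most $n^{d/(d+4)}$ times a constant depending only on $b$ and $\varepsilon$. ∎

The integrals in Figure 1 need not be computed exactly. Suppose $\widehat p_t$ and the values of $g_t$ are estimated within $\xi_t$, and a weight is accepted when the estimated inequalities hold with slack $2\xi_t$. Every admissible weight is then accepted, which is all that the label bound uses. Inequality (5) holds for the estimated charges with an extra term $3\sum_t\xi_t$, so accuracy of order $t^{-2}$ is enough. The number $V_t$ comes from a convex quadratic program, and the remaining quantities can be estimated by polynomial-time sampling and integration of log-concave functions (Lovász and Vempala, 2006).

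### 2.2 Trading Mistakes for Labels

Let $A\ge1$, and consider the randomized version with $b=3/2$ and $\varepsilon=1/2$. In each trial, predict as in steps 1 and 2. Then *retain* the trial with probability $1/A$, independently of everything else. Execute steps 3 to 5 only on retained trials, with the counter in step 3 counting only those trials.

**Theorem 2** *There is an absolute constant $C$ such that, on every sequence of examples, for all $n\ge1$ and all $u\in\mathbb R^d$, this algorithm satisfies*
$$\mathbb E\sum_{t=1}^nM_t\le L_n(u)+A\|u\|^2\qquad\text{and}\qquad\mathbb E\sum_{t=1}^nZ_t\le C\Big(\frac nA\Big)^{d/(d+4)} .$$

For $A=1$ there is nothing to tune. The mistake bound is then never larger than the Perceptron bound
$$L_n(u)+\frac{\|u\|^2}2+\|u\|\sqrt{L_n(u)+\frac{\|u\|^2}4},$$
which is what results from optimizing $b$ in $B_b(u)$ with hindsight. For comparison, subsampling a fully supervised learner in the same way uses $n/A$ labels.

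**Proof of Theorem 2.** For these parameters, $\frac{1+\varepsilon}2B_b(u)=L_n(u)+\|u\|^2$. Let $I\subseteq\{1,\dots,n\}$ be the set of retained trials. Conditionally on $I$, Theorem 1 applies to the retained subsequence. The event $t\in I$ is independent of $M_t$, so
$$\frac1A\,\mathbb E\sum_{t=1}^nM_t=\mathbb E\sum_{t\in I}M_t\le\frac{L_n(u)}A+\|u\|^2 .$$
The expected number of labels is at most $C\,\mathbb E|I|^{d/(d+4)}$, and Jensen's inequality finishes the proof. ∎

## 3. Lower Bounds

The results of this section apply to all randomized algorithms, including those that know $n$. The first matches Theorem 2 in $n$, $A$ and $d$ simultaneously.

**Theorem 3** *Let $d\ge2$ and $1\le A\le n$. Suppose an algorithm makes at most $A\|u\|^2$ expected mistakes whenever a sequence of length $n$ and a vector $u$ satisfy $L_n(u)=0$. Then there is a sequence of length $n$, separable with margin $1/\sqrt2$, on which*
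$$\mathbb E\sum_{t=1}^nZ_t\ge\frac12\left\lfloor\frac1{577}\Big(\frac nA\Big)^{d/(d+4)}\right\rfloor .$$

For fixed $A$ and $d\ge\ln n$, this is linear in $n$. Thus no sublinear label bound can depend on the margin alone, and none holds for general kernels.

The proof hides a label change in an unqueried block, as is usual in label efficient lower bounds (Helmbold and Panizza, 1997). It uses a sphere packing, as do lower bounds for active learning with a margin (e.g., Gonen et al., 2011). The exponent comes from nesting many such packings.

**Proof of Theorem 3.** Let $s=n/A$ and $h=\frac14s^{-2/(d+4)}$. By volume comparison, a maximal $2\sqrt h$-separated subset of the unit ball of $\mathbb R^{d-2}$ has at least $(4h)^{-(d-2)/2}$ points (one point if $d=2$). Lifting it to a hemisphere gives as many unit vectors $v\in\mathbb R^{d-1}$, with pairwise inner products at most $1-2h$.

Pair each such $v$ with each radius $r\in\{\frac12,\frac12+h,\frac12+2h,\dots\}\cap[\frac12,1]$. There are at least $(4h)^{-d/2}=s^{d/(d+4)}$ pairs. List them as $(r_j,v_j)$ in order of nondecreasing radius. For $i<j$ we have
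$$r_i\,v_j^\top v_i\le r_j-h,$$
because either $r_i\le r_j-h$, or $r_i=r_j\ge1/2$ and $v_j^\top v_i\le1-2h$. Define
$$z_j=\frac{(1,\ r_jv_j)}{\sqrt2},\qquad u_j=\frac{2\sqrt2}h\Big(r_j-\frac h2,\ -v_j\Big).$$
Then $\|z_j\|\le1$, $\|u_j\|^2\le16/h^2$, $u_j^\top z_j=-1$, and $u_j^\top z_i\ge1$ for $i<j$.

Let $k=\lceil36A/h^2\rceil\le577As^{4/(d+4)}$ and $N=\lfloor n/k\rfloor$. Then $\lfloor s^{d/(d+4)}/577\rfloor\le N\le s^{d/(d+4)}$.

The sequence $\mathcal S_0$ consists of $N$ blocks, where block $j$ is $k$ copies of $(z_j,+1)$. It is padded to length $n$ with copies of $(z_1,+1)$. The vector $(\sqrt2,0,\dots,0)$ has zero hinge loss on $\mathcal S_0$, which gives the stated margin. For $1\le j\le N$, the sequence $\mathcal S_j$ agrees with $\mathcal S_0$ before block $j$ and repeats $(z_j,-1)$ from then on. The vector $u_j$ has zero hinge loss on $\mathcal S_j$.

Run the algorithm on $\mathcal S_0$ and $\mathcal S_j$ with the same random bits. Let $E_j$ be the event that the run on $\mathcal S_0$ makes no query in block $j$. On $E_j$ the two runs make identical predictions throughout that block, so exactly one of them errs in each of its trials. Therefore
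$$k\,\mathbb P(E_j)\le2A+16A/h^2\le k/2 .$$
Each block of $\mathcal S_0$ thus contains a query with probability at least $1/2$. ∎

The second result explains why Theorem 1 is stated with $L_n$.

**Theorem 4** *Let $x$ be a unit vector and $A\ge1$. Suppose an algorithm makes at most $A(\overline L_n(u)+1)$ expected mistakes on every sequence of length $n$, for both $u=x$ and $u=-x$. Then on $n$ copies of $(x,+1)$ it queries at least $\frac12\lfloor n/\lceil8A^2\rceil\rfloor$ labels in expectation.*

This applies to the algorithms in Theorems 1 and 2 of CGZ, for any fixed value of their parameters.

**Proof of Theorem 4.** On the constant sequence, $u=x$ shows that the expected number of mistakes is at most $A$. Split time into blocks of length $k=\lceil8A^2\rceil$, and let $\mathcal S_j$ switch the label to $-1$ from the start of block $j$ onward.

On $\mathcal S_j$, the vector $-x$ has hinge loss $2$ per trial before the switch and $0$ afterwards. The algorithm makes at most $A$ expected mistakes before the switch, so $\overline L_n(-x)\le2A$. It therefore makes at most $A(2A+1)$ expected mistakes on $\mathcal S_j$. For each complete block, the coupling in the previous proof gives $k\,\mathbb P(E_j)\le A+A(2A+1)\le k/2$. ∎

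## 4. Conclusions and Open Problems

The Perceptron mistake bound can be kept on all sequences in $\mathbb R^d$ with order $n^{d/(d+4)}$ labels, and not with fewer. Up to a constant factor, the worst case is already attained on a sequence with a large margin. Arbitrary label noise does not increase the order of the label cost.

Our results concern rates. The constants in the upper bound are large, each trial costs far more than a Perceptron update, and we have not run experiments. It would be useful to know whether a first-order or second-order additive update attains the same exponent. Unlike the adaptive algorithm of CGZ, ours also needs a bound on the norms of the instances, and we do not know whether this can be dispensed with.

Finally, the sequence in Theorem 3 is carefully ordered. It is natural to ask how many labels are needed on i.i.d. data by an algorithm that must keep its mistake bound on all sequences.
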